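# The Price of Gaussian Imagination in Least Squares under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the noise in a linear regression is Gaussian, then under any feedback rule least squares converges for almost every parameter, and it is consistent as soon as the smallest eigenvalue of the design matrix diverges. We settle whether this classical theorem extends to other i.i.d. noise of finite variance. It extends to none. For every non-Gaussian law there is a bounded feedback rule under which the smallest eigenvalue diverges and yet the estimate tends to infinity, for every parameter. We also find the exact size of the loss. For almost every parameter, the log-determinant term in the usual error bound can be multiplied by $1-1/J$, where $J$ is the Fisher information of the standardized noise, and by nothing smaller. As an application, Gaussian Thompson sampling can incur linear Bayesian regret under any non-Gaussian noise, even when its prior and noise variance are correct.

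## 1 Introduction

Gauss justified least squares twice. In 1809 he derived it from the normal law of errors. In the 1820s he showed that two moments are enough. For regressors fixed in advance, the second view carries over to asymptotics: least squares is consistent under i.i.d. noise of finite variance whenever the smallest eigenvalue $\lambda_{\min}$ of the design matrix diverges (Lai et al., 1979). This paper asks whether normality remains dispensable when regressors are chosen in response to earlier observations, as they are in adaptive control and bandit learning.

The Gaussian case is understood through *Bayesian embedding*. If the parameter is given a Gaussian prior, the least-squares estimate is a posterior mean and hence a martingale. So under any feedback rule, for Lebesgue-almost every parameter, the estimate converges, and its limit is correct if $\lambda_{\min}\to\infty$ (Sternby, 1977; Rootzén and Sternby, 1984; Chen et al., 1989). Kumar (1990) built a general theory of certainty-equivalence control on this fact; see Pronzato (2008) for a survey.

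The theorem has two restrictions: an exceptional set of parameters, and Gaussian noise. Nassiri-Toussi and Ren (1994) proved that the exceptional set can be nonempty. To our knowledge, it has remained undecided which other noise laws are admissible.

The best general result for other noise is due to Lai and Wei (1982). It bounds the squared error, in the design norm, by a multiple of the log-determinant of the design matrix. The same term sets the radius of modern confidence ellipsoids (Abbasi-Yadkori et al., 2011). Lai and Wei give an example in which the term is needed, but their rule feeds back the noise itself, so it must know the parameter. Later lower bounds also concern worst-case parameters (Khamaru et al., 2021; Lattimore, 2023). All of these hold for Gaussian noise, so they cannot decide the question. Positive results beyond the Lai–Wei bound either change the estimator (Guo, 1996; Hu, 1996) or treat a particular controller (Z. Liu, 2026).

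We answer the question in terms of one number, $\nu=1-1/J$, where $J$ is the Fisher information of the noise scaled to unit variance. This number vanishes only for Gaussian noise. We prove that, for almost every parameter, the log-determinant term can be multiplied by $\nu$. For each noise law we then construct feedback rules that come arbitrarily close to this bound at every parameter simultaneously. It follows that the conclusions of Bayesian embedding *characterize* the Gaussian law.

Our approach comes from Liu, Devraj, Van Roy and Xu (2022). They study a bandit agent that pretends its data are Gaussian, a practice they call *Gaussian imagination*. They observe that its imagined information gain telescopes whatever the true law of the data, because Gaussian posterior covariances ignore observed values. We use this idea, though none of their theorems. Since the telescoping works for any data, we may apply it to an artificial data stream: the noise minus a multiple of its score. That stream has variance $\nu$, and it accounts for the discrepancy between the imaginary posterior and the real one.

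Three further ingredients are classical. The integration by parts in Section 5 is the one behind the van Trees inequality (Gill and Levit, 1995). Our feedback rule is that of Lai and Wei's example, with the noise replaced by an observable statistic correlated with it. The existence and strength of such a statistic reflect results of Kagan et al. (1965) and Port and Stone (1974) on the Pitman estimator; we prove the version we need.

## 2 Regression Environments

This section sets up regression under feedback and records a known error bound, which serves as our baseline. Standard facts used in the proofs are stated in Appendix A.

### 2.1 Formulation

Let $W,W_1,W_2,\dots$ be i.i.d. with law $F$, mean zero and variance one. The choice of variance only fixes units. At time $t\ge0$ an agent selects an action $A_t\in\mathbb R^d$ and observes
$$Y_{t+1}=A_t^\top\theta+W_{t+1}.$$
A *policy* specifies the conditional law of $A_t$ given the history $H_t=(A_0,Y_1,\dots,A_{t-1},Y_t)$. It has no other access to $\theta$ or to the noise. A policy is *bounded* if its actions lie in a fixed bounded set. We write $\mathbb P_\theta$ for the law of the interaction. Stopping times refer to $(H_t)$.

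Fix $\mu_0\in\mathbb R^d$ and a positive definite matrix $V_0$. The recursive least-squares estimate is
$$\mu_t=V_t^{-1}\Big(V_0\mu_0+\sum_{s<t}A_sY_{s+1}\Big),\qquad V_t=V_0+\sum_{s<t}A_sA_s^\top .$$
With $\|x\|_V^2=x^\top Vx$, we measure its error by
$$Q_t=\|\mu_t-\theta\|_{V_t}^2 .$$

The symbols $\mathbb P$ and $\mathbb E$ refer to the model in which $\theta\sim\mathcal N(\mu_0,V_0^{-1})$ is independent of the noise. By Fubini's theorem, a statement holds $\mathbb P$-almost surely if and only if it holds $\mathbb P_\theta$-almost surely for Lebesgue-almost every $\theta$.

### 2.2 Imaginary Information Gain

Let $\pi_t$ be the *real posterior*, the law of $\theta$ given $H_t$ under $\mathbb P$. An agent that takes the noise to be Gaussian computes instead the *imaginary posterior* $\tilde\pi_t=\mathcal N(\mu_t,V_t^{-1})$.

Such an agent believes that its next observation carries $\frac12\ln(1+h_t)$ nats about $\theta$, where $h_t=A_t^\top V_t^{-1}A_t$. These gains telescope on every sample path:
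$$L_t:=\sum_{s<t}\ln(1+h_s)=\ln\frac{\det V_t}{\det V_0}.$$
Thus $L_t/2$ is the *imaginary information gain*. We also use
$$\Gamma_t=\sum_{s<t}\frac{h_s}{1+h_s}\le L_t,\qquad \tau_k=\inf\{t:\Gamma_t\ge k\}\quad(k\ge1).$$
Note that $\Gamma_t\to\infty$ if and only if $L_t\to\infty$.

### 2.3 Error Bound

The following lemma says that the imaginary information gain controls the least-squares error for any centered function of the noise. It rests on the recursion of Lai and Wei (1982), and it holds under $\mathbb P$ as well as under each $\mathbb P_\theta$.

**Lemma 1.** *Let $\eta(W)$ have mean zero and variance $v<\infty$, and let $S_0$ be a square-integrable function of $\theta$. Put*
$$S_t=S_0+\sum_{s<t}A_s\,\eta(W_{s+1}),\qquad N_t=\|S_t\|_{V_t^{-1}}^2 .$$
*There are a martingale $M$ and a nondecreasing process $B$, both starting at zero, such that*
$$N_t=N_0+v\Gamma_t+M_t-B_t. \tag{1}$$
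*Moreover:*

*(i) $\mathbb E[N_\tau]\le\mathbb E[N_0]+v\,\mathbb E[L_\tau]$ for every almost surely finite stopping time $\tau$.*

*(ii) Suppose $\mathbb E|\eta(W)|^{2r}<\infty$ for some $r\in(1,2]$. Then $D_k=\sup_t|M_{t\wedge\tau_k}|$ satisfies $\mathbb E[D_k]=O(k^{1/r})$, and $D_k=o(k)$ almost surely.*

Since
$$V_t(\mu_t-\theta)=V_0(\mu_0-\theta)+\sum_{s<t}A_sW_{s+1}, \tag{2}$$
the choice $\eta(w)=w$ and $S_0=V_0(\mu_0-\theta)$ gives $N_t=Q_t$. This yields the baseline.

**Theorem 1.** *For every policy and every almost surely finite stopping time $\tau$,*
$$\mathbb E[Q_\tau]\le d+\mathbb E[L_\tau].$$
*If $\mathbb E|W|^\beta<\infty$ for some $\beta>2$, then for every $\theta$, $\limsup_tQ_t/L_t\le1$ holds $\mathbb P_\theta$-almost surely on $\{L_t\to\infty\}$.*

Both results are proved in Appendix B. For Gaussian noise $\pi_t=\tilde\pi_t$, so $\mathbb E[Q_\tau]=d$ and the second term is unnecessary. The next section determines how much of it is necessary for other noise.

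## 3 Gaussian Imagination under Non-Gaussian Noise

### 3.1 Formulation

The Fisher information of $F$ is
$$J=\sup\Big\{\frac{(\mathbb E[\chi'(W)])^2}{\mathbb E[\chi(W)^2]}:\ \chi\in C_c^1(\mathbb R),\ \mathbb E[\chi(W)^2]>0\Big\}, \tag{3}$$
which may be infinite. We call
$$\nu=1-1/J$$
the *inefficiency* of the noise.

Suppose $J<\infty$. Then $F$ has an absolutely continuous density $f$, and the score $\psi=-f'/f$ satisfies $\mathbb E[\psi(W)]=0$, $\mathbb E[W\psi(W)]=1$ and $\mathbb E[\psi(W)^2]=J$ (Appendix A). Hence
$$\xi(w)=w-\psi(w)/J\qquad\text{satisfies}\qquad \mathbb E[\xi(W)]=0,\quad \mathbb E[\xi(W)^2]=\nu. \tag{4}$$
It follows that $\nu\in[0,1]$. Also, $\nu=0$ if and only if $f'(w)=-wf(w)$ almost everywhere, that is, if and only if $F$ is Gaussian.

### 3.2 Main Theorems

Only part (c) of Theorem 2 needs more than finite variance.

**Assumption 1.** (Moments) *For some $\beta>2$, $\mathbb E|W|^\beta<\infty$ and, if $J<\infty$, also $\mathbb E|\psi(W)|^\beta<\infty$.*

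**Theorem 2.** *Fix any policy, and let $\tau$ be an almost surely finite stopping time.*

*(a) The error satisfies*
$$\mathbb E[Q_\tau]\le2d+\nu\,\mathbb E[L_\tau].$$

*(b) If $J<\infty$, the real and imaginary posteriors satisfy*
$$\mathbb E\big[\mathbf d_{\rm KL}(\pi_\tau\|\tilde\pi_\tau)\big]\le d\ln J+\nu\,\mathbb E[L_\tau/2].$$

*(c) Under Assumption 1, for almost every $\theta$, $\mathbb P_\theta$-almost surely on $\{L_t\to\infty\}$,*
$$\limsup_{t\to\infty}Q_t/L_t\le\nu .$$

Part (b) has a simple reading. Up to a constant, each nat the agent imagines it has learned moves its beliefs at most $\nu$ nats away from the correct ones.

The next theorem shows that feedback can realize this loss. Its policies do not depend on $\theta$, and its conclusions hold for all $\theta$.

**Theorem 3.** *Let $d\ge2$, let $F$ be non-Gaussian, and let $\epsilon>0$. There is $\rho\in(0,1]$ with $\rho^2>\nu-\epsilon$ for which the following holds. For all $b>0$ and $\alpha\in[0,1/2)$ there is a bounded deterministic policy such that, for every $\theta$, $\mathbb P_\theta$-almost surely,*
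$$\lambda_{\min}(V_t)\asymp(\ln t)^{1-2\alpha},\qquad L_t\sim\ln t,\qquad \mu_{t,2}-\theta_2\sim-b(\ln t)^\alpha .$$
*When $\alpha=0$, in addition,*
$$Q_t/L_t\to\rho^2,\qquad (V_t^{-1})_{22}\sim\frac{b^2}{\rho^2\ln t}.$$

So the estimate can be given an arbitrarily large asymptotic bias, or be sent to infinity, while $\lambda_{\min}(V_t)\to\infty$. This decides the scope of Bayesian embedding.

**Corollary 1.** *For $d\ge2$ the following are equivalent.*

*(i) $F$ is Gaussian.*

*(ii) For every policy and almost every $\theta$, $\mu_t$ converges $\mathbb P_\theta$-almost surely.*

*(iii) For every policy and almost every $\theta$, $\mu_t\to\theta$ holds $\mathbb P_\theta$-almost surely on $\{\lambda_{\min}(V_t)\to\infty\}$.*

*Proof.* That (i) implies the others is the classical argument. Under (i), $\mu_t=\mathbb E[\theta|H_t]$ is an $L^2$-bounded martingale, so it converges. Since $\mathbb E[Q_t]=d$, Fatou's lemma gives $\liminf Q_t<\infty$. The limit is therefore $\theta$ when $\lambda_{\min}(V_t)\to\infty$. If (i) fails, Theorem 3 with $\alpha=1/4$ contradicts both (ii) and (iii). ∎

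**Corollary 2.** *Let $d\ge2$ and let $F$ be non-Gaussian. In no part of Theorem 2 can $\nu$ be replaced by a smaller number, even if the additive constants are enlarged.*

*Proof.* Use Theorem 3 with $\alpha=0$ and small $\epsilon$. This handles (c).

The policy is bounded, so $L_t/\ln t$ is bounded by a constant for $t\ge2$. Hence $\mathbb E[L_t]\sim\ln t$, and Fatou's lemma gives $\liminf\mathbb E[Q_t]/\mathbb E[L_t]\ge\rho^2$. This handles (a).

Under $\tilde\pi_t$, $Q_t$ is chi-squared with $d$ degrees of freedom. For $a\in(0,1)$, the Donsker–Varadhan inequality therefore gives
$$\mathbf d_{\rm KL}(\pi_t\|\tilde\pi_t)\ge\tfrac a2\,\mathbb E[Q_t|H_t]+\tfrac d2\ln(1-a).$$
Taking $a$ close to one handles (b). ∎

### 3.3 Examples Where the Assumption Holds

Assumption 1 holds for each of the following laws, scaled to unit variance.

| Noise | Inefficiency $\nu$ |
|---|---|
| Gaussian | $0$ |
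| Logistic | $1-9/\pi^2\approx0.088$ |
| Student with $k>2$ degrees of freedom | $6/(k(k+1))$ |
| Laplace | $1/2$ |
| Uniform, or finitely supported | $1$ |

For logistic noise, discarding a null set of parameters improves the leading constant of Theorem 1 more than elevenfold. For uniform noise it gives no improvement. Corollary 1 applies however smooth $F$ is and however many moments it shares with the Gaussian law.

## 4 Examples

We now apply Theorem 3 to two bandit agents that act on the imaginary posterior. Let $\mu_0=0$ and $V_0=I$, so that $\theta\sim\mathcal N(0,I)$. At time $t$ the agent must choose from a finite set $\mathcal A_t\subset\mathbb R^d$ that is a function of $H_t$. Its Bayesian regret is
$$\mathcal R(T)=\mathbb E\Big[\sum_{t<T}\Big(\max_{a\in\mathcal A_t}a^\top\theta-A_t^\top\theta\Big)\Big].$$

### 4.1 Gaussian Thompson Sampling and Gaussian UCB

Fix an inflation factor $\varsigma>0$, which sets how diffuse the agent's beliefs are. *Gaussian Thompson sampling* draws $\vartheta_t\sim\mathcal N(\mu_t,\varsigma^2V_t^{-1})$ and maximizes $a^\top\vartheta_t$. *Gaussian UCB* maximizes
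$$a^\top\mu_t+\varsigma\sqrt{2\ln(t+2)}\,\|a\|_{V_t^{-1}}.$$
With Gaussian noise, bounded actions and $\varsigma=1$, Thompson sampling has regret $\tilde O(d\sqrt T)$ (Russo and Van Roy, 2014).

### 4.2 Regret Bounds

**Theorem 4.** *Let $F$ be non-Gaussian, and let $d>4\varsigma^2/\nu$ be even. There is a rule offering at most two actions at each time, all of norm at most $\sqrt2$, under which both agents satisfy*
$$\liminf_{T\to\infty}\mathcal R(T)/T\ge1/6.$$

The proof is in Appendix D. For any fixed non-Gaussian law, then, the variance inflation $\varsigma^2$ must grow linearly with $d$. Up to a factor $\ln T$, this is the inflation used in worst-case analyses for sub-Gaussian noise (Agrawal and Goyal, 2013).

The closest earlier result is by Hamidi and Bayati (2020). They show that a mismatched prior or noise level can cause linear regret for a time exponential in $d$. In Theorem 4 with $\varsigma=1$, the prior and the noise variance are exactly right, only the shape of the noise is wrong, and the failure is permanent.

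## 5 Proof of Theorem 2

If $J=\infty$, then $\nu=1$ and parts (a) and (c) follow from Theorem 1. So assume $J<\infty$. The proof has two steps. We first compare $Q_t$ with the error that least squares would make if the noise were $\xi(W)$. We then bound that error by the imaginary information gain.

### 5.1 Decomposing the Error

Define
$$Z_t=V_0(\mu_0-\theta)+\sum_{s<t}A_s\psi(W_{s+1}),\qquad N_t=\big\|V_t(\mu_t-\theta)-Z_t/J\big\|_{V_t^{-1}}^2 .$$
By (2),
$$V_t(\mu_t-\theta)-Z_t/J=\nu V_0(\mu_0-\theta)+\sum_{s<t}A_s\,\xi(W_{s+1}).$$
By (4), Lemma 1 applies to $N_t$ with $v=\nu$ and $\mathbb E[N_0]=\nu^2d$. The same lemma shows that $Q_t$ and $\|Z_t\|^2_{V_t^{-1}}$ are integrable.

**Lemma 2.** *Almost surely, $Z_t=\nabla\ln\pi_t(\theta)$. If $\varphi\in C^1([0,\infty))$ and both $\varphi(q)$ and $q\varphi'(q)$ are bounded, then*
$$\mathbb E\Big[\varphi(Q_t)\Big(Q_t+J^{-2}\|Z_t\|_{V_t^{-1}}^2-N_t\Big)\Big|H_t\Big]=\frac2J\,\mathbb E\big[d\,\varphi(Q_t)+2Q_t\varphi'(Q_t)\big|H_t\big]. \tag{5}$$

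*Proof.* The policy does not depend on $\theta$, so Bayes' rule gives the density
$$\pi_t(\vartheta)\propto\exp\big(-\tfrac12\|\vartheta-\mu_0\|_{V_0}^2\big)\prod_{s<t}f(Y_{s+1}-A_s^\top\vartheta).$$
Here $f$ is bounded and absolutely continuous, and $f'$ is integrable and vanishes almost everywhere on $\{f=0\}$. So $\pi_t$ is weakly differentiable, and the product rule gives the first claim.

Because of the Gaussian factor, $\pi_t$ and $\nabla\pi_t$ remain integrable after multiplication by any polynomial. We may therefore integrate by parts against the vector field
$$\vartheta\mapsto\varphi(q)\,(\mu_t-\vartheta),\qquad q=\|\mu_t-\vartheta\|_{V_t}^2 .$$
Its divergence is $-d\varphi(q)-2q\varphi'(q)$. Hence
$$\mathbb E\big[\varphi(Q_t)(\mu_t-\theta)^\top Z_t\big|H_t\big]=\mathbb E\big[d\,\varphi(Q_t)+2Q_t\varphi'(Q_t)\big|H_t\big].$$
Expanding the square in the definition of $N_t$ gives
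$$Q_t+J^{-2}\|Z_t\|_{V_t^{-1}}^2-N_t=\frac2J(\mu_t-\theta)^\top Z_t .$$
The last two displays prove (5). ∎

### 5.2 Bounding the Error

Write $q_t=\mathbb E[Q_t|H_t]$ and $z_t=\mathbb E[\|Z_t\|^2_{V_t^{-1}}|H_t]$. With $\varphi=1$, identity (5) reads
$$q_t+J^{-2}z_t=\mathbb E[N_t|H_t]+2d/J. \tag{6}$$

*Part (a).* Drop $z_t$ from (6), multiply by $\mathbf 1\{\tau=t\}$, take expectations and sum over $t$. Lemma 1(i) then gives
$$\mathbb E[Q_\tau]\le\nu^2d+\nu\,\mathbb E[L_\tau]+2(1-\nu)d\le2d+\nu\,\mathbb E[L_\tau].$$

*Part (b).* Let $p$ be the density of $V_t^{1/2}(\theta-\mu_t)$ given $H_t$. Its second moment is $q_t$. By Lemma 2, $\int\|\nabla p\|^2/p=z_t$. The logarithmic Sobolev inequality (A2), with $a=J^{-2}$, gives
$$\mathbf d_{\rm KL}(\pi_t\|\tilde\pi_t)=\int p\ln p+\frac d2\ln(2\pi)+\frac{q_t}2\le\frac{q_t+J^{-2}z_t}2-d+d\ln J .$$
By (6), the right side equals $\frac12\mathbb E[N_t|H_t]-\nu d+d\ln J$. Sum over $\{\tau=t\}$ as before, apply Lemma 1(i), and use $\nu^2d/2\le\nu d$.

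*Part (c).* Choose $r\in(1,2]$ with $2r\le\beta$. Let $D_k^N$ and $D_k^Q$ be the variables of Lemma 1(ii) for the processes $N$ and $Q$.

Fix $\epsilon>0$. Let $\varphi_0$ be smooth and nondecreasing, equal to $0$ below $\nu+\epsilon$ and to $1$ above $\nu+2\epsilon$. Apply (5) with $\varphi(q)=\varphi_0(q/k)$. Its right side is at most a constant $C$ that depends on neither $k$ nor $t$. On its left side,
$$\varphi(Q_t)(Q_t-N_t)\ge\epsilon k\,\mathbf 1\{Q_t\ge(\nu+2\epsilon)k\}-(N_t-\nu k)_+ .$$
The event $\{\tau_k=t\}$ is determined by $H_t$. On it $\Gamma_t\le k+1$, so (1) gives $(N_t-\nu k)_+\le N_0+1+D_k^N$. Summing over $t$,
$$\mathbb P\big(\tau_k<\infty,\ Q_{\tau_k}\ge(\nu+2\epsilon)k\big)\le\frac{C+d+1+\mathbb E[D_k^N]}{\epsilon k}=O(k^{1/r-1}).$$

These probabilities are summable along $k_j=(1+\epsilon)^j$. On $\{L_t\to\infty\}$ every $\tau_{k_j}$ is finite. By the Borel–Cantelli lemma, almost surely on this event, $Q_{\tau_{k_j}}<(\nu+2\epsilon)k_j$ for all large $j$.

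For $\tau_{k_j}\le t<\tau_{k_{j+1}}$, identity (1) applied to $Q$ gives
$$Q_t\le Q_{\tau_{k_j}}+(k_{j+1}-k_j)+2D^Q_{k_{j+1}}\le(\nu+3\epsilon+o(1))\,k_j .$$
Since $k_j\le\Gamma_t\le L_t$, we obtain $\limsup Q_t/L_t\le\nu+3\epsilon$. Let $\epsilon\to0$ along a sequence and apply Fubini's theorem. ∎

## 6 Proof of Theorem 3

Again there are two steps. We show that an observer who does not know $\theta$ can still see nearly a fraction $\nu$ of the variance of the averaged noise. We then feed the visible part back into the design.

### 6.1 Observing Part of the Noise

Call $u:\mathbb R^m\to\mathbb R$ *shift-invariant* if adding the same constant to all its arguments leaves it unchanged. If one action is repeated $m$ times, such a function takes the same value on the observations as on the noise.

**Lemma 3.** *Let $0<\epsilon<\nu$. There are an integer $m$ and a bounded measurable shift-invariant function $u$ such that $U=u(W_1,\dots,W_m)$ and $X=m^{-1/2}\sum_{j\le m}W_j$ satisfy*
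$$\mathbb E[U]=0,\qquad\mathbb E[U^2]=1,\qquad\rho:=\mathbb E[UX]>\sqrt{\nu-\epsilon}.$$

*Proof.* By (3), there is $\chi\in C_c^1$ with $\mathbb E[\chi'(W)]=1$ and $\mathbb E[\chi(W)^2]<1/J+\epsilon<1$. Let $\bar W$ be the mean of $W_1,\dots,W_m$. The statistic
$$T_m=-m^{-1/2}\sum_{j\le m}\chi(W_j-\bar W)$$
is bounded and shift-invariant, and
$$X-T_m=m^{-1/2}\sum_{j\le m}\chi(W_j)+X\Big(1-\int_0^1\frac1m\sum_{j\le m}\chi'(W_j-s\bar W)\,ds\Big).$$
The bracket is bounded. It tends to zero almost surely as $m\to\infty$, by the law of large numbers and the uniform continuity of $\chi'$. The variables $X^2$ are uniformly integrable, since they have mean one and converge in law to a variable of mean one. So the second term tends to zero in $L^2$, and $\operatorname{Var}(X-T_m)\to\operatorname{Var}\chi(W)$.

Fix $m$ with $\operatorname{Var}(X-T_m)<1/J+\epsilon$. Since this is less than $\operatorname{Var}X=1$, we have $\operatorname{Cov}(X,T_m)>0$. Let $U$ be $T_m$ centered and scaled to unit variance. Then $\rho>0$ and
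$$1-\rho^2=\min_{a\in\mathbb R}\operatorname{Var}(X-aT_m)<1/J+\epsilon.\qquad∎$$

### 6.2 Steering the Estimate

We may assume $\epsilon<\nu$. Take $m,u,\rho$ from Lemma 3, and suppose first that $d=2$.

**The policy.** Divide time into blocks of length $m$. Throughout block $i\ge1$, play $(1,x_i)$. Let $U_i$ be $u$ applied to the observations of that block, and let $X_i$ be $m^{-1/2}$ times the sum of its noise terms. For every $\theta$, the pairs $(U_i,X_i)$ are i.i.d. copies of $(U,X)$. A bar denotes the average of the first $i$ terms of a sequence. Set $x_1=0$ and
$$x_{i+1}=\bar x_i+\frac{c\,[\bar U_i]_i}{(\ln(i+2))^{\alpha}},\qquad c=\frac{\rho(1-2\alpha)}{b\sqrt m\,(1-\alpha)}\le\frac1b, \tag{7}$$
where $[\,\cdot\,]_i$ clips to $[-i^{-1/3},i^{-1/3}]$. Then $|\bar x_{i+1}-\bar x_i|\le c\,i^{-4/3}$, so $|\bar x_i|\le4c$ and $|x_i|\le5/b$. The policy is therefore bounded.

The following lemma is proved in Appendix C.

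**Lemma 4.** *Let $C_n=\sum_{i\le n}(x_i-\bar x_n)^2$ and $K_n=\sum_{i\le n}(x_i-\bar x_n)X_i$. Almost surely,*
$$C_n\sim\frac{c^2(\ln n)^{1-2\alpha}}{1-2\alpha},\qquad K_n\sim-\frac{c\rho(\ln n)^{1-\alpha}}{1-\alpha}.$$

We first prove the assertions of Theorem 3 with $V_t$ and $\mu_t-\theta$ replaced by their unregularized versions,
$$\Lambda_t=\sum_{s<t}A_sA_s^\top,\qquad\Delta_t=\Lambda_t^{-1}\sum_{s<t}A_sW_{s+1}.$$

**Ends of blocks.** At $t=mn$, the formulas for simple linear regression give
$$\det\Lambda_t=m^2nC_n,\qquad(\Lambda_t^{-1})_{22}=\frac1{mC_n},\qquad\|\Delta_t\|^2_{\Lambda_t}=n\bar X_n^2+\frac{K_n^2}{C_n},$$
$$\Delta_{t,2}=\frac{K_n}{\sqrt m\,C_n},\qquad\Delta_{t,1}=\frac{\bar X_n}{\sqrt m}-\bar x_n\Delta_{t,2}.$$
The trace of $\Lambda_t$ is of order $n$, so $\lambda_{\min}(\Lambda_t)\asymp C_n$. By Lemma 4 and the choice of $c$,
$$\ln\det\Lambda_t\sim\ln t,\qquad\Delta_{t,2}\sim-b(\ln t)^\alpha,\qquad\|\Delta_t\|=O((\ln t)^\alpha).$$
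The law of the iterated logarithm gives $n\bar X_n^2=O(\ln\ln n)$. When $\alpha=0$ we have $mc^2=\rho^2/b^2$, and hence
$$\|\Delta_t\|^2_{\Lambda_t}\sim\rho^2\ln t,\qquad(\Lambda_t^{-1})_{22}\sim\frac{b^2}{\rho^2\ln t}.$$

**Within blocks.** For $mn\le s<m(n+1)$,
$$\|A_s\|^2_{\Lambda_{mn}^{-1}}=\frac1{mn}+\frac{(x_{n+1}-\bar x_n)^2}{mC_n}=O(1/n),$$
because $\bar U_n^2=O(\ln\ln n/n)$. For $mn\le t<m(n+1)$, it follows that $\Lambda_{mn}\preceq\Lambda_t\preceq(1+O(1/n))\Lambda_{mn}$. Moreover,
$$\Delta_t-\Delta_{mn}=\Lambda_t^{-1}\sum_{s=mn}^{t-1}A_s\big(W_{s+1}-A_s^\top\Delta_{mn}\big).$$
Since $W_s=o(\sqrt s)$ almost surely, $\|\Delta_t-\Delta_{mn}\|_{\Lambda_t}\to0$. The asymptotics above therefore hold along all $t$.

**Higher dimensions.** If $d>2$, run this policy in the first two coordinates. After each block whose index is a power of two, play each remaining standard basis vector once. Then $\Lambda_t$ is block diagonal, and each added coordinate has been played $\asymp\ln t$ times. By the law of large numbers its error tends to zero. It thus contributes $o(\ln t)$ to both $\|\Delta_t\|^2_{\Lambda_t}$ and $\ln\det\Lambda_t$, and none of the asymptotics change.

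**Regularization.** Since $\lambda_{\min}(\Lambda_t)\to\infty$, we have $\Lambda_t\preceq V_t\preceq(1+o(1))\Lambda_t$. By (2),
$$\mu_t-\theta-\Delta_t=V_t^{-1}V_0(\mu_0-\theta-\Delta_t).$$
The $V_t$-norm of this vector is $o(1+\|\Delta_t\|)$, and hence so is its Euclidean norm. All the asymptotics transfer to $V_t$ and $\mu_t-\theta$. ∎

**Remark.** For $\alpha=0$, the data do identify $\theta$. Subtract $\rho U_i/\sqrt m$ from each observation in block $i$. This replaces $X_i$ by $X_i-\rho U_i$, which is uncorrelated with $U_i$, and the proof of Lemma 4 then gives $K_n=o(\ln n)$. Least squares on the corrected blocks is consistent. The failure in Theorem 3 is thus caused by treating the noise as Gaussian.

## 7 Conclusion

Among i.i.d. noise laws of finite variance, the Gaussian law is the only one for which least squares converges under every feedback rule for almost every parameter. For any other law, the worst-case loss is a fraction $1-1/J$ of the imaginary information gain, to leading order.

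Two points are not settled here. We do not know whether the moment condition on the score can be dropped from Theorem 2(c). Also, Theorem 4 uses action sets that respond to the history, and we do not know whether the same failure can occur with a fixed action set.

## Appendix A. Some Useful Relations

**(A1) Fisher information** (Huber, 1981, Section 4.4). The supremum (3) is finite if and only if $F$ has an absolutely continuous density $f$ with $\int(f')^2/f<\infty$. In that case it equals this integral.

By the Cauchy–Schwarz inequality, $f'(w)$ and $wf'(w)$ are then integrable. So $f$ is bounded, and integration by parts gives $\mathbb E[\psi(W)]=0$ and $\mathbb E[W\psi(W)]=1$.

**(A2) Logarithmic Sobolev inequality** (Gross, 1975, in its Euclidean form). For every weakly differentiable probability density $p$ on $\mathbb R^d$ with finite second moment, and every $a>0$,
$$\int p\ln p\le\frac a2\int\frac{\|\nabla p\|^2}p-d-\frac d2\ln(2\pi a).$$

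**(A3) Von Bahr–Esseen inequality.** A martingale with $M_0=0$ satisfies $\mathbb E|M_n|^r\le2\sum_{i\le n}\mathbb E|M_i-M_{i-1}|^r$ for $r\in[1,2]$.

**(A4) Martingale strong law.** A square-integrable martingale with predictable quadratic variation $\langle M\rangle$ satisfies $M_n=O(1+\langle M\rangle_n^{2/3})$ almost surely.

**(A5) Law of the iterated logarithm.** For i.i.d. centered $X_i$ of finite variance, almost surely $\bar X_n^2=O(\ln\ln n/n)$. Also $X_n=o(\sqrt n)$, by the Borel–Cantelli lemma.

**(A6) Donsker–Varadhan inequality.** If $g\ge0$ and $\int e^g\,dP'<\infty$, then $\mathbf d_{\rm KL}(P\|P')\ge\int g\,dP-\ln\int e^g\,dP'$.

## Appendix B. A General Error Bound: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Use the filtration $\mathcal F_t=\sigma(\theta,H_t,A_t)$, of which $W_{t+1}$ is independent. Write
$$\eta_{t+1}=\eta(W_{t+1}),\qquad e_t=A_t^\top V_t^{-1}S_t,\qquad g_t=\frac{h_t}{1+h_t}.$$
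The Sherman–Morrison formula gives
$$N_{t+1}-N_t=\eta_{t+1}^2-\frac{(\eta_{t+1}-e_t)^2}{1+h_t}=g_t\eta_{t+1}^2+\frac{2e_t\eta_{t+1}}{1+h_t}-\frac{e_t^2}{1+h_t}.$$
The first expression shows that each $N_t$ is integrable. Since $e_t^2\le h_tN_t$, so is $e_t^2/(1+h_t)$. Hence (1) holds with $M=M'+M''$, where
$$B_t=\sum_{s<t}\frac{e_s^2}{1+h_s},\qquad M'_t=\sum_{s<t}\frac{2e_s\eta_{s+1}}{1+h_s},\qquad M''_t=\sum_{s<t}g_s(\eta_{s+1}^2-v).$$

For (i), take expectations in (1) at time $\tau\wedge t$, use $\Gamma\le L$, and apply Fatou's lemma.

For (ii), note that $\Gamma_{t\wedge\tau_k}\le k+1$. By (1), $\mathbb E[B_{t\wedge\tau_k}]\le\mathbb E[N_0]+v(k+1)$. Therefore, uniformly in $t$,
$$\mathbb E[(M'_{t\wedge\tau_k})^2]\le4v\,\mathbb E[B_{t\wedge\tau_k}]=O(k).$$
By (A3) and $g_s^r\le g_s$,
$$\mathbb E|M''_{t\wedge\tau_k}|^r\le2(k+1)\,\mathbb E|\eta(W)^2-v|^r.$$
Doob's maximal inequality now gives $\mathbb E[D_k]=O(k^{1/2}+k^{1/r})=O(k^{1/r})$. Thus $\sum_j2^{-j}D_{2^j}$ has finite mean, so its terms tend to zero almost surely. Since $D_k$ is nondecreasing in $k$, $D_k=o(k)$. ∎

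*Proof of Theorem 1.* The first claim is Lemma 1(i), with $\mathbb E[Q_0]=d$. For the second, work under $\mathbb P_\theta$. Since $t\le\tau_{\Gamma_t+1}$, identity (1) gives $Q_t\le Q_0+\Gamma_t+D_{\Gamma_t+1}$. On $\{L_t\to\infty\}$, Lemma 1(ii) shows that this is $(1+o(1))\Gamma_t$, which is at most $(1+o(1))L_t$. ∎

## Appendix C. Accumulation of Bias: Proof of Lemma 4

All statements below hold almost surely. Direct expansion gives
$$\frac i{i+1}\bar U_i\bar X_i=i\bar U_i\bar X_i-(i+1)\bar U_{i+1}\bar X_{i+1}+\frac i{i+1}\big(\bar U_iX_{i+1}+\bar X_iU_{i+1}\big)+\frac{U_{i+1}X_{i+1}}{i+1}.$$
Sum over $i<n$.

- The first two terms telescope, and the result is $O(\ln\ln n)$ by (A5).
- The third term sums to a martingale whose predictable variation is $O(\ln n\,\ln\ln n)$, by (A5). By (A4), this martingale is $o(\ln n)$.
- The last term sums to $(\rho+o(1))\ln n$, by the law of large numbers and summation by parts.

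The same argument applies with $U$ in place of $X$. Hence
$$\sum_{i<n}\frac i{i+1}\bar U_i\bar X_i=(\rho+o(1))\ln n,\qquad\sum_{i<n}\frac i{i+1}\bar U_i^2=(1+o(1))\ln n. \tag{8}$$

Next, if $\sum_{i<n}a_i=(\gamma+o(1))\ln n$ and $\delta\in[0,1)$, then
$$\sum_{i<n}\frac{a_i}{(\ln(i+2))^\delta}=(\gamma+o(1))\frac{(\ln n)^{1-\delta}}{1-\delta}. \tag{9}$$
To see this, write $a_i=\gamma/i+r_i$. The first part gives the main term. The partial sums of $r_i$ are $o(\ln n)$, so summation by parts shows that the second part contributes $o((\ln n)^{1-\delta})$.

The updating formulas for centered sums are
$$C_n=\sum_{i<n}\frac i{i+1}(x_{i+1}-\bar x_i)^2,\qquad K_n=\sum_{i<n}\frac i{i+1}(x_{i+1}-\bar x_i)(X_{i+1}-\bar X_i).$$
By (A5), the clipping in (7) is active only finitely often. So (8) and (9), with $\delta=2\alpha$, give the claim for $C_n$.

In $K_n$, the terms containing $X_{i+1}$ form a martingale with predictable variation at most $C_n$. By (A4), their sum is $o((\ln n)^{1-\alpha})$. The remaining terms give the claim, by (8) and (9) with $\delta=\alpha$. ∎

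## Appendix D. Example Regret Bounds: Proof of Theorem 4

Write $d=2k$, so that $k\nu>2\varsigma^2$. Choose $\rho$ in Theorem 3, and then $\delta\in(0,1)$ and $\gamma>1$, such that
$$(1-\delta)^2k\rho^2>2\gamma\varsigma^2 .$$
Choose $b\ge5$ with $\delta b\sqrt k\ge3$. Let $a$ be the unit vector whose even coordinates equal $k^{-1/2}$ and whose odd coordinates vanish.

**The rule.** Fix an integer $T_0\ge2$. Call $t$ a *test round* if $t\ge T_0$ and $t$ is even, and a *training round* otherwise.

In training rounds, cycle through $k$ copies of policy (7) with $\alpha=0$, one on each consecutive pair of coordinates. Offer only the action prescribed by the current copy. Its norm is at most $\sqrt2$, because $|x_i|\le5/b\le1$. In test rounds, offer $\{0,a\}$.

Draw the noise of the training rounds from a separate i.i.d. sequence; this does not change the law of the interaction. Let $\mu^{(n)}$ and $V^{(n)}$ be computed from the first $n$ training rounds alone. They do not depend on $T_0$. Playing $0$ changes neither $\mu_t$ nor $V_t$, so these are the agent's statistics until it first plays $a$.

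If test round $t$ follows exactly $n$ training rounds, then $n\ge T_0$ and $t\le2n$. Distinct test rounds have distinct values of $n$.

**The agent rejects a better action.** The matrix $V^{(n)}$ is block diagonal. Applying Theorem 3 to each pair of coordinates gives, almost surely,
$$a^\top\mu^{(n)}\to a^\top\theta-b\sqrt k,\qquad\|a\|^2_{(V^{(n)})^{-1}}\sim\frac{b^2}{\rho^2\ln n}.$$
Define
$$\zeta_n=-\frac{a^\top\mu^{(n)}}{\varsigma\,\|a\|_{(V^{(n)})^{-1}}},\qquad E=\{0<a^\top\theta\le3\}.$$
On $E$, almost surely,
$$\liminf_n\frac{\zeta_n}{\sqrt{\ln n}}\ge\frac{(1-\delta)\sqrt k\,\rho}\varsigma>\sqrt{2\gamma}.$$
So the events
$$E_{T_0}=E\cap\{\zeta_n\ge\sqrt{2\gamma\ln n}\text{ for all }n\ge T_0\}$$
increase to $E$, up to a null set, as $T_0\to\infty$.

Take $T_0$ so large that $\gamma\ln n>\ln(2n+2)$ for all $n\ge T_0$. On $E_{T_0}$, the UCB index of $a$ is then negative at every test round, while that of $0$ is zero. Gaussian UCB therefore never plays $a$.

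For Thompson sampling, condition on $\theta$ and the training noise. On $E_{T_0}$, the probability that $a$ is first played after exactly $n$ training rounds is at most $e^{-\zeta_n^2/2}\le n^{-\gamma}$. So $a$ is never played, except with probability at most $\sum_{n\ge T_0}n^{-\gamma}$.

**The regret.** Regret is nonnegative in every round. On $E$, each test round in which $0$ is played costs $a^\top\theta$. Test rounds have density $1/2$. Hence, for both agents,
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}T\ge\frac12\Big(1-\sum_{n\ge T_0}n^{-\gamma}\Big)\,\mathbb E\big[a^\top\theta\,\mathbf 1_{E_{T_0}}\big].$$
Since $a^\top\theta\sim\mathcal N(0,1)$, the right side tends to $(1-e^{-9/2})/(2\sqrt{2\pi})>1/6$ as $T_0\to\infty$. A sufficiently large $T_0$ completes the proof. ∎
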